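\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SO}{\mathcal{SO}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\polar}{\operatorname{polar}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\skw}{\operatorname{skew}}
\newcommand{\nin}[1]{\|#1\|_{\mathrm{in}}}
\newcommand{\nout}[1]{\|#1\|_{\mathrm{out}}}

\title{What non-convexity buys in point-set registration\\ with adversarial outliers}
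\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least unsquared deviation is a standard cost for finding the rotation between two point clouds
when some pairs are wrong. If the outliers are uniformly random, minimizing it over the special
orthogonal group is known to be more robust than minimizing it over any convex superset. We ask how
much of this advantage remains when an adversary chooses the outliers. For an arbitrary point cloud,
we prove that the non-convex problem withstands every corruption if and only if the inliers outweigh
the outliers in projection onto every \emph{plane}. Over the full orthogonal group, or without
constraints, they must do so on every \emph{line}. Passing to the convex hull of the rotations
divides the tolerable outlier weight by $(1+o(1))\sqrt{2d/\pi}$ in the worst case, and no term by
term convex relaxation does better. Under the planar condition, we find the sharp radius of
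convergence of the gradient flow, and we recover the rotation without initialization from
polynomially many convex programs, provided the planar margin is fixed and the outlier-to-inlier ratio
on lines is bounded. For uniform points on a high-dimensional sphere, the tolerable fraction of
outliers tends to $0.306$ for the non-convex problem and to $0.239$ for the convex hull. The main
tool is that an ellipsoid whose two longest axes are equal is a Minkowski integral of round discs.
\end{abstract}

\section{Introduction}

We consider the alignment of two point clouds, one of which has been partly overwritten by an
adversary. Let $d\ge3$, let $R_0$ be an unknown element of the special orthogonal group $\SO(d)$,
and let $\C\subseteq\{1,\dots,N\}$ be an unknown set of corrupted indices. The points
$x_1,\dots,x_N\in\R^d$ are arbitrary, and
\begin{equation}\label{eq:model}
\begin{cases}
y_i=R_0x_i & \text{for } i\in\C^c,\\
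y_i\in\R^d\text{ is arbitrary} & \text{for } i\in\C.
\end{cases}
\end{equation}
Writing $|\cdot|$ for the Euclidean norm, the least unsquared deviation (LUD) \cite{WS} is
\[
L(A):=\frac1N\sum_{i=1}^N|Ax_i-y_i|,\qquad A\in\R^{d\times d},
\]
and it leads to the following non-convex estimator of $R_0$.
\begin{problem}\label{prob:SO}
Minimize $L(R)$ over $R\in\SO(d)$.
\end{problem}
Given $\{x_i\}$ and $\C$, we call a minimization problem \emph{exact} if $R_0$ is its unique
minimizer for every choice of $\{y_i\}_{i\in\C}$.

\subsection{Previous approaches}

Orozco Bohorquez, Khoo and Ying \cite{OKY} compared Problem~\ref{prob:SO} with two convex problems.
\begin{problem}\label{prob:free}
Minimize $L(A)$ over $A\in\R^{d\times d}$.
\end{problem}
\begin{problem}\label{prob:hull}
Minimize $L(A)$ over the convex hull $\conv\SO(d)$.
\end{problem}
In their model, the $x_i$ and the corrupted $y_i$ are independent and uniform on the sphere
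$\mathbb{S}^{d-1}$. As $N\to\infty$, both convex problems tolerate a fraction of outliers close to
$0.6$, whereas Problem~\ref{prob:SO} tolerates any fraction below one. The reason is that the
expected cost of a uniform outlier is constant on $\SO(d)$. This cancellation is not available in
\eqref{eq:model}.

For arbitrary outliers, the closest result is due to Amir, Kovalsky and Dym \cite{AKD}. They work
over the orthogonal group $\mathcal{O}(d)$ and replace each term of $L$ by a mean of $|Ax_i-y_i|$ and
$|A^\top y_i-x_i|$. Their convex programs recover $R_0$ if
\begin{equation}\label{eq:DIP}
\sum_{i\in\C}|\langle u,x_i\rangle|<\sum_{i\in\C^c}|\langle u,x_i\rangle|
\quad\text{for all } u\in\mathbb{S}^{d-1}
\end{equation}
and the same holds for the $y_i$. Condition \eqref{eq:DIP} is the classical criterion for $\ell_1$
regression \cite{HJKP}, and for Gaussian points it gives the threshold $0.239$ of Dwork, McSherry
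and Talwar \cite{DMT}. It makes no use of the fact that $R_0$ is a rotation. All the convex programs
mentioned so far belong to the following class.
\begin{definition}[Termwise relaxation]
A termwise relaxation minimizes $\sum_i f_i(A)$ over a convex set of matrices
$\mathcal{P}\supseteq\SO(d)$, where each $f_i$ is convex on $\mathcal{P}$ and
$f_i(R)=|Rx_i-y_i|$ for all $R\in\SO(d)$. The $f_i$ may depend on all of the data.
\end{definition}

Other guarantees concern different costs. Carlone \cite{Car} bounds the error of moment relaxations
of trimmed and truncated least squares under certifiable moment or anti-concentration conditions.
Peng, Fazlyab and Vidal \cite{PFV} study the tightness of a truncated least squares relaxation, and
Wu, Khoo and Wang \cite{WKW} detect random outliers by comparing Gram matrices. Our subject is the
LUD, and our question, which we have not found in the literature, is the following. Does the
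constraint $R\in\SO(d)$ add robustness against an adversary, and if so, how much of it survives
convex relaxation?

\subsection{Our contributions}

\begin{itemize}
\item We characterize the exactness of Problem~\ref{prob:SO} for every point cloud: the lines in
\eqref{eq:DIP} are replaced by planes. Over $\mathcal{O}(d)$ the criterion is still \eqref{eq:DIP}.
Thus orthogonality alone gains nothing against an adversary, and the constraint $\det R=1$ is
essential.
\item We determine the worst-case loss of Problem~\ref{prob:hull} relative to Problem~\ref{prob:SO},
with the asymptotically sharp constant, and show that every termwise relaxation suffers this loss.
\item We show that the gain is accessible to algorithms. The gradient flow reaches $R_0$ from a ball
whose radius is sharp and independent of $d$. A global method succeeds with polynomially many convex
programs even when \eqref{eq:DIP} fails by an arbitrary fixed factor.
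\end{itemize}
Table~\ref{tab} lists the resulting thresholds for the point cloud of \cite{OKY}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & $d=3$ & $d=4$ & $d\to\infty$\\
\hline
$p_1(d)$: LUD over $\R^{d\times d}$ or $\mathcal{O}(d)$ & $0.293$ & $0.276$ & $0.239$\\
$p_2(d)$: LUD over $\SO(d)$ & $0.404$ & $0.370$ & $0.306$\\
\hline
\end{tabular}
\caption{Tolerable fraction of adversarial outliers for uniform points on $\mathbb{S}^{d-1}$, from
\eqref{eq:pk}. The threshold for $\conv\SO(d)$ lies between the two rows and tends to $0.239$.}
\label{tab}
\end{table}

\subsection{Summary of results}

The letter $c$ denotes a universal constant, and \emph{with high probability} means with probability
at least $1-c/N$. For a matrix $H$ with $d$ columns, let $s_1(H)\ge s_2(H)\ge\cdots$ be its singular
values, let $\|H\|_2=s_1(H)$, and put
\[
\nin{H}:=\frac1N\sum_{i\in\C^c}|Hx_i|,\qquad \nout{H}:=\frac1N\sum_{i\in\C}|Hx_i|.
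\]
Let $\mathcal{G}_k$ be the set of orthogonal projections of rank $k$. For $k=1,2$ define
\begin{equation}\label{eq:kappa}
w_k:=\min_{P\in\mathcal{G}_k}\nin{P},\qquad
\kappa_k:=\max_{P\in\mathcal{G}_k}\frac{\nout{P}}{\nin{P}},
\end{equation}
with $\kappa_k:=\infty$ if $w_k=0$. Condition \eqref{eq:DIP} says that $\kappa_1<1$. We always have
$\kappa_2\le\kappa_1$, by \eqref{eq:lines} below.

\begin{theorem}[Criteria for exact recovery]\label{thm:criterion}
\leavevmode
\begin{enumerate}
\item[(a)] Minimizing $L$ over a set that contains $\mathcal{O}(d)$ is exact if and only if
$\kappa_1<1$.
\item[(b)] Problem~\ref{prob:SO} is exact if and only if $\kappa_2<1$. In that case
\begin{equation}\label{eq:growth}
L(R)-L(R_0)\ge\frac{(1-\kappa_2)w_2}{\sqrt2}\,\|R-R_0\|_F\quad\text{for all }R\in\SO(d).
\end{equation}
\item[(c)] If $\kappa_2<1$, then every $A\in\R^{d\times d}$ with $L(A)\le L(R_0)$ satisfies
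\begin{equation}\label{eq:gap}
s_2(A-R_0)\le\kappa_2\,s_1(A-R_0).
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) is essentially known and is included for comparison. Part (c) shows that when a convex
relaxation of the domain fails under the planar condition, its error has a spectral gap.

Next we measure the cost of convexity. With $\mathrm{B}$ the beta function, let
\[
\lambda_d:=\frac{2}{\mathrm{B}(d/2,1/2)},\qquad
\Lambda_d:=\max\Big\{\sqrt{1+\lambda_d^2},\ 1+\sqrt2\Big\}.
\]
Both numbers equal $\sqrt{2d/\pi}+O(d^{-1/2})$.

\begin{theorem}[Worst-case loss of convex relaxation]\label{thm:convex}
\leavevmode
\begin{enumerate}
\item[(a)] If $\kappa_2<1/\Lambda_d$, then Problem~\ref{prob:hull} is exact.
\item[(b)] For every $\varepsilon>0$ there are data on $\mathbb{S}^{d-1}$ with
$\kappa_2\le1/\lambda_d+\varepsilon$ for which $R_0$ is not a minimizer of any termwise relaxation.
\end{enumerate}
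\end{theorem}

We then turn to solving Problem~\ref{prob:SO}. As in \cite{OKY}, consider the absolutely continuous
solutions in $\SO(d)$ of
\begin{equation}\label{eq:flow}
\frac{dR}{dt}\in-R\,\skw\big(R^\top\partial L(R)\big),
\end{equation}
where $\partial L$ is the subdifferential and $\skw(A)=(A-A^\top)/2$. Let
$\theta(R):=\|\log(R_0^\top R)\|_F/\sqrt2$ be the Euclidean norm of the vector of rotation angles of
$R_0^\top R$.

\begin{theorem}[Sharp radius of convergence]\label{thm:flow}
Suppose that $\kappa_2<1$ and $\theta(R(0))<2\arccos\kappa_2$. Then every solution of
\eqref{eq:flow} satisfies $R(t)=R_0$ for all
\begin{equation}\label{eq:time}
t\ge\frac{2}{w_2}\int_0^{\theta(R(0))}\frac{ds}{\cos(s/2)-\kappa_2}.
\end{equation}
For each $\kappa\in(0,1)$ there are data with $\kappa_2=\kappa$ for which \eqref{eq:flow} has a
constant solution with $\theta=2\arccos\kappa$.
\end{theorem}

\begin{theorem}[Recovery without initialization]\label{thm:algorithm}
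Let $\gamma\in(0,1)$, $K\ge1$ and $q:=\lceil(240K/\gamma^2)^4\rceil$. Suppose that
$\kappa_2\le1-\gamma$ and $\kappa_1\le K$. For every $n\ge1$, Algorithm~\ref{alg} solves at most
$1+n(N+1)^q(120/\gamma)^{q^2}$ semidefinite programs, each of size polynomial in $N$ and $d$, and
returns $\widehat R\in\SO(d)$ with
\[
\|\widehat R-R_0\|_2\le\frac{\max_i|x_i|}{w_2}\,2^{-2^n}.
\]
\end{theorem}

The exponent $q$ is far too large for practical use. Its significance is that it depends neither on
the dimension nor on the conditioning of the point cloud.

Finally, we specialize to the sphere. Let $x$ be uniform on $\mathbb{S}^{d-1}$ and
$Z_k:=\sqrt d\,|Px|$ with $P\in\mathcal{G}_k$. Define $t_k$ and $p_k(d)$ by
\begin{equation}\label{eq:pk}
\E[Z_k;\,Z_k>t_k]=\tfrac12\,\E Z_k,\qquad p_k(d):=\Prob(Z_k>t_k).
\end{equation}
Here $Z_k^2/d$ has the law $\mathrm{Beta}(\frac k2,\frac{d-k}2)$, so $t_k^2/d$ is the median of
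$\mathrm{Beta}(\frac{k+1}2,\frac{d-k}2)$. As $d\to\infty$, $p_k(d)$ tends to the probability that a
$\chi^2_k$ variable exceeds the median of $\chi^2_{k+1}$.

\begin{theorem}[Thresholds on the sphere]\label{thm:sphere}
Let $x_1,\dots,x_N$ be independent and uniform on $\mathbb{S}^{d-1}$. Let $k\in\{1,2\}$,
$p\in(0,1)$ and $\varepsilon_N:=c\sqrt{(d+\log N)/N}$. The following hold with high probability.
\begin{enumerate}
\item[(a)] If $p\le p_k(d)-\varepsilon_N$, then every $\C$ with $|\C|\le pN$ has
$\kappa_k\le1-(p_k(d)-p)/8$ and $\kappa_1\le64$.
\item[(b)] If $p\ge p_k(d)+\varepsilon_N$, then some $\C$ with $|\C|\le pN$ has $\kappa_k>1$.
\item[(c)] If $p\ge p_1(d)+\varepsilon_N+8/\sqrt d$, then there is a corruption of at most $pN$
points for which $R_0$ is not a minimizer of any termwise relaxation.
\end{enumerate}
\end{theorem}

In particular, for $p$ below $p_2(d)$ by a fixed margin and $N$ a sufficiently large multiple of
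$d$, Theorems~\ref{thm:flow} and~\ref{thm:algorithm} apply with a radius and an exponent that do not
depend on $d$.

\subsection{Organization}

Section~\ref{sec:pre} collects elementary facts. Section~\ref{sec:discs} decomposes ellipsoids into
discs and deduces Theorem~\ref{thm:criterion}. Section~\ref{sec:convex} treats convex relaxations
and proves Theorem~\ref{thm:convex}. Theorems~\ref{thm:flow} and~\ref{thm:algorithm} are proved in
Section~\ref{sec:nonconvex}, and Theorem~\ref{thm:sphere} in Section~\ref{sec:sphere}.

\section{Preliminaries}\label{sec:pre}

Replacing $y_i$ by $R_0^\top y_i$ allows us to assume $R_0=I$ whenever convenient. Throughout, $g$
is a standard Gaussian vector of the appropriate dimension.

\subsection{Inlier and outlier seminorms}

The triangle inequality, applied to each corrupted term, gives
\begin{equation}\label{eq:triangle}
L(A)-L(R_0)\ge\nin{A-R_0}-\nout{A-R_0},
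\end{equation}
with equality if $y_i=Ax_i$ for all $i\in\C$. We also have
\begin{equation}\label{eq:gauss}
|Hz|=\sqrt{\pi/2}\;\E|\langle H^\top g,z\rangle|.
\end{equation}
When $\kappa_1<\infty$, summing \eqref{eq:gauss} over the data yields
\begin{equation}\label{eq:lines}
\nout{H}\le\kappa_1\nin{H}\quad\text{for every }H.
\end{equation}
This averaging argument is familiar from null space properties \cite{FG,LL}. Lastly,
$|Hz|\ge s_k(H)|Pz|$ for the projection $P$ onto the top $k$ right singular vectors of $H$, so
\begin{equation}\label{eq:width}
\nin{H}\ge w_k\,s_k(H),\qquad k=1,2.
\end{equation}

\subsection{Rotations}

Every $R\in\SO(d)$ rotates $\lfloor d/2\rfloor$ mutually orthogonal planes by angles
$\pi\ge\sigma_1\ge\sigma_2\ge\dots\ge0$ and fixes their orthogonal complement. Let $P_j$ be the
projection onto the $j$th plane, and let $J_j$ be $P_j$ followed by the corresponding quarter turn.
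Then
\begin{equation}\label{eq:planes}
R-I=\sum_j\big((\cos\sigma_j-1)P_j+\sin\sigma_j\,J_j\big),\qquad \log R=\sum_j\sigma_jJ_j.
\end{equation}
In particular $s_1(R-I)=s_2(R-I)$. Likewise $s_1(S)=s_2(S)$ for every skew-symmetric $S$.

For a square matrix with singular value decomposition $B=U\Sigma V^\top$, write
$\polar(B):=UV^\top$, making any choice if $B$ is singular. Weyl's inequality gives
$\|\Sigma-I\|_2\le\|B-R_0\|_2$, and therefore
\begin{equation}\label{eq:polar}
\|\polar(B)-R_0\|_2\le2\|B-R_0\|_2.
\end{equation}

\subsection{Concentration inequalities}

We use Talagrand's comparison inequality \cite[Section~8.6]{Ver} in the following form. Let
$(X_t)_{t\in T}$ be a process on a set $T\subset\R^m$ containing $0$, with $X_0=0$ and sub-gaussian
increments $\|X_s-X_t\|_{\psi_2}\le b|s-t|$. Then, with probability at least $1-2e^{-u^2}$,
\[
\sup_{t\in T}|X_t|\le cb\Big(\E\sup_{t\in T}\langle g,t\rangle+u\sup_{t\in T}|t|\Big).
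\]

\begin{lemma}\label{lem:conc}
Let $x_1,\dots,x_N$ be independent and uniform on $\mathbb{S}^{d-1}$, let $k\in\{1,2\}$, and let
$\varphi$ be $1$-Lipschitz. With high probability,
\[
\sup_{P\in\mathcal{G}_k}\Big|\frac1N\sum_{i=1}^N\varphi\big(\sqrt d\,|Px_i|\big)-\E\varphi(Z_k)\Big|
\le c\sqrt{\frac{d+\log N}{N}}.
\]
\end{lemma}
\begin{proof}
For $U\in\R^{d\times k}$ with $\|U\|_F\le\sqrt2$, let $X_U$ be the centered empirical mean of
$\varphi(\sqrt d\,|U^\top x_i|)$. Changing $U$ to $V$ changes the $i$th term by at most
$\sqrt d\,|(U-V)^\top x_i|$. This variable has $\psi_2$ norm at most $c\|U-V\|_F$, because
$\sqrt d\,x_i$ is a sub-gaussian vector with a universal constant \cite[Theorem~3.4.6]{Ver}. By
independence, $\|X_U-X_V\|_{\psi_2}\le c\|U-V\|_F/\sqrt N$. The index set has Gaussian width at most
$2\sqrt d$, and we take $u=\sqrt{\log N}$.
\end{proof}

\section{Ellipsoids as sums of discs}\label{sec:discs}

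The function $z\mapsto|Hz|$ is the support function of an ellipsoid, and \eqref{eq:gauss} writes
that ellipsoid as a Minkowski integral of segments. To use $\kappa_2$ in place of $\kappa_1$, we
need round two-dimensional discs in place of segments.

\begin{definition}[Planar function]
A function $h:\R^d\to[0,\infty)$ is planar if $h(z)=\int_{\mathcal{G}_2}|Pz|\,d\nu(P)$ for a finite
positive measure $\nu$.
\end{definition}

Suppose that $\kappa_2<\infty$. A planar function satisfies
$\sum_{\C}h(x_i)\le\kappa_2\sum_{\C^c}h(x_i)$. Consequently,
\begin{equation}\label{eq:sandwich}
\text{if $h$ is planar and }|Hz|\le h(z)\le\Lambda|Hz|\text{ for all $z$, then }
\nout{H}\le\Lambda\kappa_2\nin{H}.
\end{equation}

\subsection{The decomposition}

Not every ellipsoid has a planar support function: segments and non-circular ellipses do not. The
next theorem shows that a condition on the two longest axes suffices, whatever the other axes are.
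Finite sums of discs are studied in \cite{GM}, and products of nested Gram determinants like those
below are the composite power functions of integral geometry \cite{OR}. We have not found the
statement itself in the literature.

\begin{theorem}\label{thm:discs}
If $s_1(H)=s_2(H)$, then $z\mapsto|Hz|$ is planar, with a measure of total mass at least
$\|H\|_F/\sqrt2$.
\end{theorem}

\begin{proof}
The case $H=0$ is trivial. After an orthogonal change of coordinates and restriction to the
orthogonal complement of $\ker H$, we may work in $\R^r$, $r\ge2$, with $H=\diag(s_1,\dots,s_r)$ and
$s_1=s_2\ge\dots\ge s_r>0$. Let $\Pi_j$ be the projection onto the first $j$ coordinates. Let
$(u,v)$ be a uniformly random orthonormal pair in $\R^r$, and let $P$ be the projection onto its
span.

We first expand the Gaussian density in \eqref{eq:gauss}. With $a_j:=1/(2s_j^2)$, the density of
$Hg$ at $\xi$ is proportional to
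\[
\exp\Big(-\sum_{j=1}^ra_j\xi_j^2\Big)
=e^{-a_r|\xi|^2}\prod_{j=2}^{r-1}\exp\big((a_{j+1}-a_j)|\Pi_j\xi|^2\big).
\]
The factor $j=1$ is absent because $a_1=a_2$. Since $a_{j+1}\ge a_j$, each factor of the product is a
power series in $|\Pi_j\xi|^2$ with nonnegative coefficients. Integrating in polar coordinates and
using Tonelli's theorem, we obtain numbers $c_m\ge0$, indexed by tuples $m=(m_2,\dots,m_{r-1})$ of
nonnegative integers and independent of $z$, such that
\begin{equation}\label{eq:series}
|Hz|=\sum_mc_m\,\E\big[F_m(u)\,|\langle u,z\rangle|\big],\qquad
F_m(u):=\prod_{j=2}^{r-1}|\Pi_ju|^{2m_j}.
\end{equation}

We next show that each term of \eqref{eq:series} is planar. The Gram determinant
\[
G_j:=|\Pi_ju|^2|\Pi_jv|^2-\langle\Pi_ju,\Pi_jv\rangle^2\ge0
\]
does not change when $(u,v)$ is replaced by another orthonormal basis of the same plane. Hence
$W_m:=\prod_{j=2}^{r-1}G_j^{m_j}$ is a function of $P$. Let
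$V_j:=\operatorname{range}(\Pi_j)\cap u^\perp$. This is the orthogonal complement of $\Pi_ju$ within
the range of $\Pi_j$, so
\[
G_j=|\Pi_ju|^2\,|\mathrm{proj}_{V_j}v|^2.
\]
Almost surely $u_1\ne0$, and then $V_2\subset\dots\subset V_{r-1}$ are subspaces of $u^\perp$ with
$\dim V_j=j-1\ge1$. Given $u$, the vector $v$ is uniform on the unit sphere of $u^\perp$. Any two
flags with these dimensions are isometric, so the conditional joint law of the lengths
$|\mathrm{proj}_{V_j}v|$ does not depend on $u$. These lengths are almost surely positive. Therefore
\[
\E[W_m\mid u]=b_mF_m(u)\quad\text{for a constant }b_m>0.
\]
On the other hand, given $P$, the vector $u$ is uniform on the unit circle of the plane, so
$\E[\,|\langle u,z\rangle|\mid P]=\frac2\pi|Pz|$. Conditioning in these two ways,
\[
b_m\,\E\big[F_m(u)\,|\langle u,z\rangle|\big]=\E\big[W_m\,|\langle u,z\rangle|\big]
=\frac2\pi\,\E\big[W_m\,|Pz|\big].
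\]
Thus $|Hz|=\int|Pz|\,d\nu(P)$, where $\nu$ has density $\frac2\pi\sum_m(c_m/b_m)W_m$ with respect to
the law of $P$. Averaging over $z$ in the unit sphere shows that $\nu$ is finite. Finally,
Minkowski's inequality gives
\[
\|H\|_F=\Big(\sum_j|He_j|^2\Big)^{1/2}\le\int\|P\|_F\,d\nu(P)=\sqrt2\,\nu(\mathcal{G}_2).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:discs}
Let $\kappa_2<\infty$. If $s_2(H)>0$, then
\begin{equation}\label{eq:ratio}
\nout{H}\le\kappa_2\,\frac{s_1(H)}{s_2(H)}\,\nin{H}.
\end{equation}
If $s_1(H)=s_2(H)$, then $\nout{H}\le\kappa_2\nin{H}$ and $\nin{H}\ge w_2\|H\|_F/\sqrt2$.
\end{corollary}
\begin{proof}
Obtain $\widetilde H$ from $H$ by lowering the largest singular value to $s_2$. The function
$h(z)=(s_1/s_2)|\widetilde Hz|$ is planar by Theorem~\ref{thm:discs}, and
$|Hz|\le h(z)\le(s_1/s_2)|Hz|$. Now \eqref{eq:sandwich} gives \eqref{eq:ratio}. If $s_1=s_2$, then
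$\nin{H}=\int\nin{P}\,d\nu(P)\ge w_2\,\nu(\mathcal{G}_2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion}: Lines and planes}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Take $R_0=I$. If $\kappa_1<1$, then \eqref{eq:triangle}, \eqref{eq:lines} and \eqref{eq:width} give
$L(A)-L(I)\ge(1-\kappa_1)w_1\|A-I\|_2$, which is positive for $A\ne I$. If $\kappa_2<1$, then
\eqref{eq:growth} follows from \eqref{eq:triangle} and Corollary~\ref{cor:discs}, since
$s_1(R-I)=s_2(R-I)$.

Conversely, if $\kappa_k\ge1$, there is $P\in\mathcal{G}_k$ with $\nout{P}\ge\nin{P}$. The matrix
$Q=I-2P$ is orthogonal, and it lies in $\SO(d)$ when $k=2$. With $y_i=Qx_i$ for $i\in\C$, we get
$L(Q)-L(I)=2(\nin{P}-\nout{P})\le0$. This proves (a) and (b).

For (c), let $H=A-I$. We may assume $s_2(H)>0$. By \eqref{eq:width} and \eqref{eq:triangle},
$0<\nin{H}\le\nout{H}$, and \eqref{eq:gap} follows from \eqref{eq:ratio}.
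\end{proof}

The criterion is stable under noise. If the inliers only satisfy
$\frac1N\sum_{\C^c}|y_i-R_0x_i|\le\eta$, then \eqref{eq:triangle} holds with $2\eta$ subtracted from
its right side. When $\kappa_2<1$, every minimizer $R$ of Problem~\ref{prob:SO} therefore has
$\|R-R_0\|_F\le2\sqrt2\,\eta/((1-\kappa_2)w_2)$.

\section{Adversarial registration via convex relaxation}\label{sec:convex}

In this section $R_0=I$. If $\omega$ is uniform on the unit sphere of $\R^{d-1}$ and $g'$ is
standard Gaussian in $\R^{d-1}$, then
\begin{equation}\label{eq:lambda}
\frac{\sqrt{2/\pi}}{\E|g'|}=\E|\omega_1|
=\frac{\Gamma(\frac{d-1}2)}{\sqrt\pi\,\Gamma(\frac d2)}=\frac{\lambda_d}{d-1}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:convex}(a): When the convex hull suffices}

On the convex hull, the identity $s_1=s_2$ weakens to the following inequality. Its proof uses the
trace inequalities that describe $\conv\SO(d)$ inside $\conv\mathcal{O}(d)$ \cite{SPW}.

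\begin{lemma}\label{lem:polygon}
If $A\in\conv\SO(d)$ and $H=I-A$, then $s_1(H)\le s_2(H)+\dots+s_d(H)$.
\end{lemma}
\begin{proof}
Choose unit vectors with $Hv=s_1u$, and a reflection $D$ in a hyperplane with $Dv=-u$. For
$R\in\SO(d)$, the orthogonal matrix $DR$ has determinant $-1$, hence an eigenvalue $-1$. So
$\operatorname{Tr}(DR)\le d-2=\operatorname{Tr}D$, and by convexity $\langle H,D\rangle\ge0$. The
matrix $D(I-2vv^\top)=D+2uv^\top$ is orthogonal, and therefore
$\sum_js_j\ge\langle H,D+2uv^\top\rangle\ge2s_1$.
\end{proof}

\begin{lemma}\label{lem:approx}
If $H\ne0$ and $s_1(H)\le s_2(H)+\dots+s_d(H)$, there is a planar function $h$ with
$|Hz|\le h(z)\le\Lambda_d|Hz|$ for all $z$.
\end{lemma}
\begin{proof}
In a basis of right singular vectors, $|Hz|^2=s_1^2z_1^2+|Bz|^2$ with $B=\diag(0,s_2,\dots,s_d)$.
The quantity $M:=\E|Bg|$ is a convex and symmetric function of $(s_2,\dots,s_d)$. Replacing these
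numbers by their average gives $M\ge s_1\E|g'|/(d-1)$. By \eqref{eq:lambda},
\[
\ell:=\frac{s_1\sqrt{2/\pi}}{M}\le\lambda_d.
\]
Let $P_g$ be the projection onto the span of the orthogonal vectors $e_1$ and $Bg$, and consider the
planar function
\[
h_0(z):=\frac{s_1}{M}\,\E\big[\,|Bg|\,|P_gz|\,\big]
=\frac{s_1}{M}\,\E\sqrt{|Bg|^2z_1^2+\langle Bg,z\rangle^2}.
\]
We bound it below by Jensen's inequality and above by $\sqrt{a^2+b^2}\le|a|+|b|$. Together with
\eqref{eq:gauss}, this gives
\[
\sqrt{s_1^2z_1^2+\ell^2|Bz|^2}\le h_0(z)\le s_1|z_1|+\ell|Bz|\le\sqrt{1+\ell^2}\,|Hz|.
\]
If $\ell\ge1$, take $h=h_0$. If $\ell<1$, take $h(z)=h_0(z)+|\widetilde Hz|$ with
$\widetilde H=\diag(s_2,s_2,s_3,\dots,s_d)$. This function is planar by Theorem~\ref{thm:discs}, and
$|Hz|\le s_1|z_1|+|Bz|\le h(z)\le(\sqrt2+1)|Hz|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}(a)]
Let $A\in\conv\SO(d)$ and $H=I-A\ne0$. Lemma~\ref{lem:polygon} implies $s_2(H)>0$, so $\nin{H}>0$ by
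\eqref{eq:width}. Lemma~\ref{lem:approx}, \eqref{eq:sandwich} and \eqref{eq:triangle} give
$L(A)-L(I)\ge(1-\Lambda_d\kappa_2)\nin{H}>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}(b): When every termwise relaxation fails}

A reflection is close to an average of rotations. Each term of the cost may use a different
representation of that average, and this makes the average cheap.

\begin{lemma}\label{lem:fail}
Let $u$ be a unit vector, $D=I-2uu^\top$ and $x_i'=x_i-\langle u,x_i\rangle u$. Suppose that
$y_i=Dx_i$ for $i\in\C$ and that
\begin{equation}\label{eq:fail}
\sum_{i\in\C}|\langle u,x_i\rangle|>\sum_{i\in\C^c}|\langle u,x_i\rangle|
+\frac1{d-1}\sum_{i=1}^N|x_i'|.
\end{equation}
Then $I$ is not a minimizer of any termwise relaxation.
\end{lemma}
\begin{proof}
For any orthonormal basis $\omega_1,\dots,\omega_{d-1}$ of $u^\perp$, the matrices
$R_j=D-2\omega_j\omega_j^\top$ belong to $\SO(d)$. Their average
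\[
A=D-\frac2{d-1}(I-uu^\top)
\]
does not depend on the basis. For a given $i$, choose the basis so that $x_i'$ is a multiple of
$\omega_1$. Then $R_1x_i=Dx_i-2x_i'$ and $R_jx_i=Dx_i$ for $j\ge2$. By convexity,
\[
f_i(A)\le\frac1{d-1}\sum_{j=1}^{d-1}|R_jx_i-y_i|\le|Dx_i-y_i|+\frac{2|x_i'|}{d-1}.
\]
Thus $\sum_if_i(A)$ is at most twice the right side of \eqref{eq:fail}, while $\sum_if_i(I)$ equals
twice the left side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}(b)]
Take $m$ inliers that are independent and uniform on the unit sphere of $u^\perp$, and
$\lfloor m/(d-1)\rfloor+1$ outliers with $x_i=u$ and $y_i=-u$. Then \eqref{eq:fail} holds. By
\eqref{eq:lambda} and the law of large numbers, $\frac1m\sum_{\C^c}|\langle e,x_i\rangle|$ converges
almost surely to $\lambda_d/(d-1)$ for each unit vector $e\perp u$. The convergence is uniform in
$e$, because these functions are $1$-Lipschitz. Every plane contains such a vector $e$, so
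\[
\kappa_2\le\frac{m/(d-1)+1}{m\big(\lambda_d/(d-1)-o(1)\big)}\longrightarrow\frac1{\lambda_d}
\quad\text{as }m\to\infty.\qedhere
\]
\end{proof}

For these flat inliers, about $m/d$ outliers defeat every termwise relaxation. The same estimate
shows that Problem~\ref{prob:SO} withstands about $m\sqrt{2/(\pi d)}$ outliers, wherever their $x_i$
lie on the sphere.

\section{Adversarial registration via non-convex optimization}\label{sec:nonconvex}

\subsection{Proof of Theorem~\ref{thm:flow}: Convergence of the gradient flow}

Take $R_0=I$. The elements of $\partial L(R)$ are the matrices $\frac1N\sum_i\alpha_ix_i^\top$,
where $|\alpha_i|\le1$ and $\alpha_i=(Rx_i-y_i)/|Rx_i-y_i|$ whenever $Rx_i\ne y_i$. The next lemma
adapts a computation of \cite[Section~5.1]{OKY}, which tracks the largest rotation angle. We track
all angles together, so that the inliers and the outliers are measured by the same matrix.

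\begin{lemma}\label{lem:push}
Let $R\in\SO(d)$ have largest angle $\sigma_1\in(0,\pi)$, and let $S=\log R$. For every $i\in\C^c$,
\[
\langle\alpha_i,RSx_i\rangle\ge\cos(\sigma_1/2)\,|Sx_i|.
\]
\end{lemma}
\begin{proof}
Write $x=x_i$ and $\tau_j=|P_jx|^2$. By \eqref{eq:planes},
\[
a:=\langle Rx-x,RSx\rangle=\sum_j\tau_j\sigma_j\sin\sigma_j,\qquad
|Sx|^2=\sum_j\tau_j\sigma_j^2,\qquad |Rx-x|^2=\sum_j4\tau_j\sin^2\frac{\sigma_j}2.
\]
If $Rx=x$, then $Sx=0$ and there is nothing to prove. The functions $\sin\sigma/\sigma$ and
$(\sigma/2)\cot(\sigma/2)$ are positive and decreasing on $(0,\pi)$, so
\[
a\ge\frac{\sin\sigma_1}{\sigma_1}\,|Sx|^2,\qquad
a\ge\frac{\sigma_1}2\cot\frac{\sigma_1}2\;|Rx-x|^2.
\]
The geometric mean of these bounds is $a\ge\cos(\sigma_1/2)\,|Sx|\,|Rx-x|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
The function $\theta$ is a multiple of the Riemannian distance to $I$, so $\theta(R(t))$ is
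absolutely continuous. On $\{\theta<\pi\}$, the function $\theta^2=\frac12\|\log R\|_F^2$ is smooth,
and its derivative in the tangent direction $RX$ is $\langle S,X\rangle$ with $S=\log R$. Consider
times at which $0<\theta<2\arccos\kappa_2$. For almost all of them, Lemma~\ref{lem:push},
Corollary~\ref{cor:discs} and $\sigma_1\le\theta$ give
\[
2\theta\,\frac{d\theta}{dt}=-\frac1N\sum_{i=1}^N\langle\alpha_i,RSx_i\rangle
\le-\cos(\theta/2)\nin{S}+\nout{S}\le-\big(\cos(\theta/2)-\kappa_2\big)\,w_2\,\theta.
\]
Hence $\theta$ decreases until it vanishes, and separating variables shows that it vanishes by the
time in \eqref{eq:time}. The same inequality prevents it from becoming positive again.

For sharpness, let $Q$ be the rotation by $\sigma=2\arccos\kappa$ in the plane of $e_1,e_2$, and let
$J$ be the corresponding quarter turn. Take the inliers $e_1,\dots,e_d$, and the outliers
$x=\kappa e_1,\kappa e_2$ with $y=Qx$. Then
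\[
\kappa_2=\max_{P\in\mathcal{G}_2}\frac{\kappa\,(|Pe_1|+|Pe_2|)}{\sum_j|Pe_j|}=\kappa.
\]
At $R=Q$, the inlier $e_j$ with $j\le2$ has $Q^\top\alpha=\sin(\sigma/2)e_j+\kappa Je_j$. All other
residuals vanish. We may therefore choose $\alpha=0$ for the remaining inliers and
$Q^\top\alpha=-Je_j$ for the outlier $\kappa e_j$. Then
$Q^\top\sum_i\alpha_ix_i^\top=\sin(\sigma/2)(e_1e_1^\top+e_2e_2^\top)$ is symmetric, so
$R(t)\equiv Q$ solves \eqref{eq:flow}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:algorithm}: Repairing a failed relaxation}

We first show that a convex solution is accurate outside a subspace spanned by boundedly many of its
own residuals. A search inside that subspace gives a starting point, which we then refine using the
spectral gap \eqref{eq:gap}. Put
\[
\varepsilon:=\frac{\gamma}{40},\qquad \delta_j:=\frac\gamma2\,2^{-2^j},\qquad
\sym(A):=\frac{A+A^\top}2.
\]
For an orthogonal matrix $R$ and $\delta>0$, define the compact convex set
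\[
\mathcal{K}(R,\delta):=\Big\{B:\ \|B\|_2\le1,\ \ 0\preceq I-\sym(R^\top B)\preceq\tfrac{\delta^2}2I\Big\},
\]
which contains $R$. All convex programs below are taken to be solved exactly.

\begin{algorithm}\label{alg}
The input consists of the data and the numbers $\gamma,K,n$.
\begin{enumerate}
\item Find a minimizer $A$ of $L$ over $\{\|A\|_2\le1\}$, and let $r_i=Ax_i-y_i$.
\item For each subspace $U$ spanned by at most $q$ of the $r_i$, let $\Pi$ be the projection onto
$U^\perp$ and let $Q=\polar(\Pi A)$. Take an $\varepsilon$-net, in spectral norm, of the matrices
$X=(I-\Pi)X(I-\Pi)$ with $\|X\|_2\le1$. For each $X$ in the net, form the starting point
$R^{(0)}=\polar((\Pi+X)Q)$.
\item From each starting point, for $j=0,\dots,n-1$, find a minimizer $B$ of $L$ over
$\mathcal{K}(R^{(j)},\delta_j)$ and set $R^{(j+1)}=\polar(B)$.
\item Among the matrices $R^{(n)}$ of determinant one, return one with the smallest value of $L$.
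\end{enumerate}
\end{algorithm}

There are at most $(N+1)^q$ subspaces. By the usual volume bound, each net can be chosen with at most
$(3/\varepsilon)^{q^2}$ elements. This gives the number of programs stated in
Theorem~\ref{thm:algorithm}, whose hypotheses we assume from now on.

\begin{lemma}\label{lem:residual}
The error $H=A-R_0$ of Step 1 satisfies $\nin{H}\le6Kw_1/\gamma$.
\end{lemma}
\begin{proof}
We have $\|H\|_2\le2$, and $\nin{H}\le\nout{H}$ by \eqref{eq:triangle}. Choose a unit vector $v$ with
$\nin{vv^\top}=w_1$, so that $\nout{vv^\top}\le Kw_1$. Let $H'=H(I-vv^\top)$, and obtain
$\widetilde H$ by appending the row $\|H'\|_2\,v^\top$ to $H'$. Since $H'v=0$, we have
$s_1(\widetilde H)=s_2(\widetilde H)$. For every $z$,
\[
|Hz|\le|\widetilde Hz|+2|\langle v,z\rangle|,\qquad
|\widetilde Hz|\le|H'z|+2|\langle v,z\rangle|\le|Hz|+4|\langle v,z\rangle|.
\]
Corollary~\ref{cor:discs}, applied to $\widetilde H$, now gives
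\[
\nin{H}\le\nout{H}\le(1-\gamma)\nin{\widetilde H}+2Kw_1\le(1-\gamma)\nin{H}+(4+2K)w_1.\qedhere
\]
\end{proof}

The next step is a sampling argument in the spirit of \cite{FKV,SV}.

\begin{lemma}\label{lem:subspace}
One of the subspaces in Step 2 satisfies $\|\Pi(A-R_0)\|_2\le\varepsilon$.
\end{lemma}
\begin{proof}
For $i\in\C^c$ we have $r_i=Hx_i$. If all of these vanish, then $H=0$ by \eqref{eq:width}.
Otherwise, let $\xi$ equal $r_i/|r_i|$ with probability proportional to $|r_i|$, for $i\in\C^c$. Let
$\Sigma=\E\xi\xi^\top$, and let $\widehat\Sigma$ be the average of $\xi\xi^\top$ over $q$ independent
draws. Since $\E\|\widehat\Sigma-\Sigma\|_F^2\le1/q$, some outcome has
$\|\widehat\Sigma-\Sigma\|_2\le q^{-1/2}$. Let $U$ be the span of those draws. A unit vector
$a\perp U$ has $\widehat\Sigma a=0$, so $\E|\langle a,\xi\rangle|\le(a^\top\Sigma a)^{1/2}\le q^{-1/4}$.
Therefore, by Lemma~\ref{lem:residual},
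\[
w_1|H^\top a|\le\frac1N\sum_{i\in\C^c}|\langle a,r_i\rangle|
=\nin{H}\,\E|\langle a,\xi\rangle|\le\frac{6Kw_1}{\gamma\,q^{1/4}}\le\varepsilon w_1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:start}
One of the starting points satisfies $\|R^{(0)}-R_0\|_2\le\delta_0$.
\end{lemma}
\begin{proof}
Take $U$ from Lemma~\ref{lem:subspace}. The matrix $\Pi A$ has range $U^\perp$, and its nonzero
singular values lie within $\varepsilon$ of one. Replacing them by one produces $\Pi Q$, so
$\|\Pi(Q-R_0)\|_2\le2\varepsilon$. For the orthogonal matrix $Z=R_0Q^\top$, this says that
$\|\Pi(Z-I)\|_2\le2\varepsilon$. The same bound holds for $(Z-I)\Pi=-Z\,(\Pi(Z-I))^\top$. With
$\Pi'=I-\Pi$, it follows that
\[
Z-(\Pi+\Pi'Z\Pi')=\Pi(Z-I)+\Pi'(Z-I)\Pi
\]
has norm at most $4\varepsilon$. Choose $X$ in the net within $\varepsilon$ of $\Pi'Z\Pi'$. Then
$\|(\Pi+X)Q-R_0\|_2\le5\varepsilon$, and \eqref{eq:polar} gives
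$\|R^{(0)}-R_0\|_2\le10\varepsilon=\delta_0$.
\end{proof}

Step 3 resembles the Gauss--Newton method at a sharp minimum \cite{BF}. Here the spectral gap gives
a basin in spectral norm that depends only on $\gamma$, and the bound on $\kappa_1$ is not needed.

\begin{lemma}[Quadratic convergence]\label{lem:refine}
Let $R$ be orthogonal with $\|R-R_0\|_2\le\delta$, and let $B$ minimize $L$ over
$\mathcal{K}(R,\delta)$. Then $\|\polar(B)-R_0\|_2\le2\delta^2/\gamma$.
\end{lemma}
\begin{proof}
Since $I-\sym(R^\top R_0)=\frac12(R_0-R)^\top(R_0-R)$, the matrix $R_0$ is feasible. Hence
$L(B)\le L(R_0)$, and by \eqref{eq:gap} the matrix $H=B-R_0$ satisfies
$\gamma s_1(H)\le s_1(H)-s_2(H)$. The feasibility of both $B$ and $R_0$ also gives
$\|\sym(R^\top H)\|_2\le\delta^2/2$. So $R^\top H$ is within $\delta^2/2$ of a skew-symmetric matrix,
whose two largest singular values coincide. By Weyl's inequality, $s_1(H)-s_2(H)\le\delta^2$. Thus
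$\|H\|_2\le\delta^2/\gamma$, and \eqref{eq:polar} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
We have $\delta_{j+1}=2\delta_j^2/\gamma$. By Lemmas~\ref{lem:start} and~\ref{lem:refine}, one of the
final iterates is within $\delta_n$ of $R_0$. It has determinant one, because orthogonal matrices of
opposite determinants are at spectral distance two. Hence
$L(\widehat R)-L(R_0)\le\delta_n\max_i|x_i|$. On the other hand,
$\|\widehat R-R_0\|_F\ge\sqrt2\,\|\widehat R-R_0\|_2$ by \eqref{eq:planes}, so \eqref{eq:growth} gives
$L(\widehat R)-L(R_0)\ge\gamma w_2\|\widehat R-R_0\|_2$. The two bounds imply the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:sphere}: Uniform points on the sphere}\label{sec:sphere}

Write $Z=Z_k$, $t=t_k$ and $p_k=p_k(d)$. We begin with the population quantities.

\begin{lemma}\label{lem:population}
We have $\Prob(Z>1/4)>3/4$, $p_k\le1/2$, $t\ge1/4$ and $\E|Z-t|=t(1-2p_k)$.
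\end{lemma}
\begin{proof}
For $d\ge3$, the density of one coordinate of $\sqrt d\,x$ is at most
$\Gamma(\frac d2)/(\sqrt{\pi d}\,\Gamma(\frac{d-1}2))\le1/\sqrt{2\pi}$. This gives the first claim.
By \eqref{eq:pk}, $\E[Z;Z>t]=\E[Z;Z\le t]$, which gives the formula for $\E|Z-t|$. The formula forces
$p_k\le1/2$, and then the first claim forces $t\ge1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Let $\Delta=c\sqrt{(d+\log N)/N}$, with $c$ large enough for the deviation bounds below, and set
$\varepsilon_N=16\Delta$. For $P\in\mathcal{G}_k$, write $\zeta_i=\sqrt d\,|Px_i|$.

(a) The hypothesis gives $\Delta\le(p_k-p)/16\le1/32$. We use $\zeta_i\le|\zeta_i-t|+t$ on $\C$ and
$-\zeta_i\le|\zeta_i-t|-t$ on $\C^c$. By Lemmas~\ref{lem:conc} and~\ref{lem:population}, with high
probability, for all $P\in\mathcal{G}_k$ and all $\C$ with $|\C|\le pN$,
\[
\sqrt d\,\big(\nout{P}-\nin{P}\big)\le(2p-1)t+\frac1N\sum_{i=1}^N|\zeta_i-t|
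\le-2t(p_k-p)+\Delta\le-\frac{p_k-p}4.
\]
Lemma~\ref{lem:conc} also gives $\frac1N\sum_i\zeta_i\le\sqrt2+\Delta\le2$ for all projections of
rank one or two. Hence $\kappa_k\le1-(p_k-p)/8$. For $P\in\mathcal{G}_1$, since $p\le1/2$, the same
lemmas yield
\[
\sqrt d\,\nin{P}\ge\frac1N\sum_{i=1}^N\min\{\zeta_i,\tfrac14\}-\frac p4
\ge\frac3{16}-\Delta-\frac18\ge\frac1{32}.
\]
As $\sqrt d\,\nout{P}\le2$, we obtain $\kappa_1\le64$.

(b) Fix $P\in\mathcal{G}_k$. Choose $t'<t$ with $\Prob(Z>t')=(p+p_k)/2$. This probability is at most
$3/4$, so $t'\ge1/4$. Let $\C=\{i:\zeta_i>t'\}$. By Hoeffding's inequality for sub-gaussian variables
\cite[Theorem~2.6.2]{Ver}, with high probability $|\C|/N\le(p+p_k)/2+\Delta\le p$ and
\begin{equation}\label{eq:excess}
\sqrt d\,\big(\nout{P}-\nin{P}\big)\ge2\,\E[Z;\,t'<Z\le t]-\Delta\ge\frac{p-p_k}4-\Delta>0.
\end{equation}

(c) Take $k=1$ and $P=uu^\top$ in (b). Under the stated hypothesis, the lower bound in
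\eqref{eq:excess} exceeds $2/\sqrt d\ge\sqrt d/(d-1)$. Since $|x_i'|\le1$, condition \eqref{eq:fail}
holds, and Lemma~\ref{lem:fail} applies.
\end{proof}

\section{Conclusion}

The advantage of non-convex registration found in \cite{OKY} persists against an adversary, but it
has a different source. The difference of two rotations has a double largest singular value, so the
inliers need to dominate only on planes. Termwise convex relaxation admits matrices close to
reflections. It thereby loses a factor of order $\sqrt d$ on flat point clouds, and asymptotically
all of the advantage on the high-dimensional sphere. These lower bounds concern the LUD and its
termwise relaxations, and they do not limit estimators based on other costs.

We do not know whether the exponent in Theorem~\ref{thm:algorithm} can be made absolute, or whether
the bound on $\kappa_1$ can be removed. The second question contains a problem of subspace recovery.
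If the inliers lie in a hyperplane $v^\perp$ and $D$ is a known reflection, then the data $y_i=Dx_i$,
$1\le i\le N$, satisfy \eqref{eq:model} with $R_0=D(I-2vv^\top)$. Recovering $R_0$ then amounts to
finding the hyperplane from the $x_i$ alone.

\begin{thebibliography}{99}

\bibitem{AKD} T.~Amir, S.~Kovalsky and N.~Dym, \emph{Symmetrized robust Procrustes: constant-factor
approximation and exact recovery}, arXiv:2207.08592, 2022.

\bibitem{BF} J.~V. Burke and M.~C. Ferris, \emph{A Gauss--Newton method for convex composite
optimization}, Math. Programming 71 (1995).

\bibitem{Car} L.~Carlone, \emph{Estimation contracts for outlier-robust geometric perception},
arXiv:2208.10521, 2022.

\bibitem{DMT} C.~Dwork, F.~McSherry and K.~Talwar, \emph{The price of privacy and the limits of LP
decoding}, Proc. 39th ACM Symposium on Theory of Computing, 2007.

\bibitem{FG} S.~Foucart and R.~Gribonval, \emph{Real versus complex null space properties for sparse
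vector recovery}, C. R. Math. Acad. Sci. Paris 348 (2010).

\bibitem{FKV} A.~Frieze, R.~Kannan and S.~Vempala, \emph{Fast Monte-Carlo algorithms for finding
low-rank approximations}, J. ACM 51 (2004).

\bibitem{GM} F.~Gesmundo and C.~Meroni, \emph{The geometry of discotopes}, arXiv:2111.01241, 2021.

\bibitem{HJKP} X.~He, J.~Jure\v{c}kov\'a, R.~Koenker and S.~Portnoy, \emph{Tail behavior of regression
estimators and their breakdown points}, Econometrica 58 (1990).

\bibitem{LL} M.-J. Lai and Y.~Liu, \emph{The null space property for sparse recovery from multiple
measurement vectors}, Appl. Comput. Harmon. Anal. 30 (2011).

\bibitem{OKY} C.~Orozco Bohorquez, Y.~Khoo and L.~Ying, \emph{Maximizing robustness of point-set
registration by leveraging non-convexity}, arXiv:2004.08772, 2020.

\bibitem{OR} E.~Ournycheva and B.~Rubin, \emph{Composite cosine transforms}, Mathematika 52 (2005).

\bibitem{PFV} L.~Peng, M.~Fazlyab and R.~Vidal, \emph{Towards understanding the semidefinite
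relaxations of truncated least-squares in robust rotation search}, arXiv:2207.08350, 2022.

\bibitem{SPW} J.~Saunderson, P.~A. Parrilo and A.~S. Willsky, \emph{Semidefinite descriptions of the
convex hull of rotation matrices}, SIAM J. Optim. 25 (2015).

\bibitem{SV} N.~D. Shyamalkumar and K.~Varadarajan, \emph{Efficient subspace approximation
algorithms}, Discrete Comput. Geom. 47 (2012).

\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{WS} L.~Wang and A.~Singer, \emph{Exact and stable recovery of rotations for robust
synchronization}, Inf. Inference 2 (2013).

\bibitem{WKW} R.~Wu, Y.~Khoo and W.~Wang, \emph{Inlier recovery for robust registration via
Gram-matrix overlap}, arXiv:2605.14444, 2026.

\end{thebibliography}
\end{document}
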